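\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\AAA}{\mathcal A}
\newcommand{\ZZZ}{\mathcal Z}
\newcommand{\BBB}{\mathcal B}
\newcommand{\Gb}{\overline G}
\newcommand{\bin}{\textup{bin}}

\title{Queueing Control with Analytic Service Distributions: Compression via Moment Signatures and Optimization in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm with a global, non-asymptotic guarantee for finite-horizon control of a discrete-time multiserver queue with nonstationary input and chance constraints.
We assume that the survival function of the service time extends to a bounded holomorphic function on a sector, as it does for lognormal, Weibull, gamma, and Lomax distributions.
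The algorithm returns a policy, which uses elapsed service times, whose expected reward in the actual queue is at least that of the best feasible count-based policy minus $\epsilon$.
The chance constraints hold to within $\epsilon$, and exactly if a policy with a known positive slack is available.
For $n$ servers, $T$ periods, rewards in $[-1,1]$, and a fixed sector and slack, the running time is $\exp(O(\log^4(nT/\epsilon)))$ times a polynomial in the size of the model.
The algorithm compresses the ages of the customers into polylogarithmically many moments and solves a robust dynamic program on them.
Three lower bounds delimit the result.
For deterministic service times, single-station pricing is NP-hard to approximate to inverse-polynomial accuracy.
For our general class of models with Lomax service times, polynomial time is impossible under the randomized exponential time hypothesis, and approximating the best age-dependent value to inverse-polynomial accuracy is NP-hard.
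\end{abstract}

\section{Introduction}

This paper asks whether the curse of dimensionality caused by non-memoryless service times can be provably avoided in queueing control.
A Markov description of a station with $n$ servers over $T$ periods records how many customers have been in service for each possible length of time.
There are up to $\binom{n+T}{n}$ such records, which is exponentially many when $n$ and $T$ are comparable.

Dieker, Hackman, Wang, and Yan \cite{qdp} approach this difficulty with QPLEX decision processes.
They replace the queue by a small nonlinear Markov chain from the QPLEX methodology \cite{qplexbook}, and they search for the best \emph{count-based} policy by gradient ascent, with penalties for violated service-level constraints.
Their experiments are striking, but their theorems concern gradients of the surrogate.
They do not bound the distance from the optimum or the constraint violation in the actual queue.
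They also point out that the optimal count-based policy is too expensive to compute even for their small instances.

We show that the performance of that policy can be matched to any accuracy in quasi-polynomial time when the service distribution is \emph{analytic}, in the sense that its survival function is holomorphic and bounded on a sector around the positive axis.
The class includes the usual parametric models with unbounded support, as well as log-scale Gaussian kernel density estimates.
For rewards in $[-1,1]$, an accuracy of $\epsilon$ in both the objective and the chance constraints costs
\[
\exp\big(O(M\log^4(nT/\epsilon))\big)
\]
times a polynomial in the size of the model, where $1/M$ is the half-angle of the sector (Theorem~\ref{thm:main}).
No assumption is made on the load, on the time variation of demand, or on the concavity of rewards.
In the pricing problem of \cite{qdp}, with analytic service times, the service-level constraints can be met exactly (Corollary~\ref{cor:pricing}).
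To our knowledge, this is the first subexponential algorithm with a guarantee of arbitrary accuracy for that problem.

The algorithm rests on two ideas.
The first is a compression theorem.
A list of polylogarithmically many moments of the customers' ages, which we call a \emph{signature}, determines the joint law of their future completion counts up to a tiny error in total variation.
Consequently, it determines the value of every count-based policy.
It is not an approximate Markov state, however, because the next signature depends on \emph{which} customers leave.
The second idea is to let an adversary supply this missing information.
The adversary can barely harm a count-based policy, so the value of the resulting game is almost as large as the count-based optimum.
The actual queue is one of the adversary's strategies, so the controller earns at least this value.

The policy we obtain observes elapsed service times, whereas the benchmark observes counts only.
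We show that three features of the result are needed.
Analyticity cannot be dropped, since pricing with deterministic service times is NP-hard to approximate closely (Theorem~\ref{thm:det}).
For our general class of models, the running time cannot be made polynomial under the randomized exponential time hypothesis (Theorem~\ref{thm:eth}).
For the same class, enlarging the benchmark to all age-dependent policies makes the problem NP-hard (Theorem~\ref{thm:ages}).
The last two results hold for Lomax service times.

These are results about computational complexity.
Our constants are large, and we do not claim that the algorithm competes with QPLEX in practice.

\subsection{Literature Review}

\paragraph{Control with general service times.}
For a stationary loss system, Balseiro, Ma, and Zhang \cite{bmz} use insensitivity to compute the best stationary count-based policy by convex programming, and they determine its loss relative to a fluid bound.
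Insensitivity is unavailable with a buffer or with transient behavior.
For nonstationary reusable resources, Rusmevichientong, Sumida, and Topaloglu \cite{rst} guarantee half of the optimal revenue.
Akchen, Bozkurt, and Lin \cite{abl} give a quasi-polynomial approximation scheme for a different problem, with parallel queues and geometric service times; its exponent is polynomial in $1/\epsilon$.
Phase-type fitting produces a Markov model, but an optimal policy for that model uses phases, which the controller cannot observe.

\paragraph{Moment matching.}
Roos \cite{roos} expands a convolution of nearby distributions around a power of their average.
Han and Niles-Weed \cite{hnw} prove related bounds in $\chi^2$ divergence through an inequality for elementary symmetric polynomials.
Step 2 in the proof of our Lemma~\ref{lem:match} adapts their estimates.
The use of matching power sums to build small covers comes from Daskalakis and Papadimitriou \cite{dp}, and it was extended to Poisson multinomial distributions in \cite{dkt,dks}.
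For general Poisson multinomial distributions, the exponent of the cover grows exponentially with the number of categories \cite{dks}, and we have $T+1$ categories.
Our bound is independent of that number because the summands lie on an analytic curve.

\paragraph{Aggregation and partial observation.}
Planning under partial observation is tractable when the predictive state has small dimension \cite{ekm}, and it takes time quasi-polynomial in the number of states under an observability condition \cite{gmr}.
Here the number of states is itself exponential.
Pessimistic aggregation is due to Givan, Leach, and Dean \cite{gld}; see also \cite{raam}.
We use it with an aggregation that need not preserve transition probabilities or the optimal value function, but only the values of a restricted class of policies.
We handle constraints by the standard combination of Lagrange multipliers and multiplicative weights \cite{fs}.

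\paragraph{Complexity of queueing control.}
Papadimitriou and Tsitsiklis \cite{pt} prove that controlling multiclass networks is intractable.
Our lower bounds use one pool of servers and one service distribution.
The first of them concerns an equal-length relative of unsplittable flow on a path, a problem that is strongly NP-hard for general lengths \cite{bsw}.

\subsection{Notation and Terminology}

We write $\|\cdot\|$ for the $\ell^1$ norm, $\mathbf 1_y$ for the $y$-th unit vector, and $\bin(j,q)$ for a binomial random variable.
The letter $C$ denotes an absolute constant that may change between occurrences.
Upper bounds on running time count unit-cost operations on real numbers: arithmetic, comparisons, rounding, elementary functions, and drawing a uniform random number.
The lower bounds refer to the usual Turing model.

\subsection{Organization}

Section~\ref{sec:model} defines the decision problems and states the compression theorem.
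Section~\ref{sec:alg} gives the algorithm and its guarantee.
Section~\ref{sec:pricing} specializes to dynamic pricing, and Section~\ref{sec:limits} states the lower bounds.
All proofs are in the appendix.

\section{Queueing Decision Problems}\label{sec:model}

\subsection{Definition}\label{sec:def}

We work with the exact systems that underlie the single-label QPLEX models of \cite[Appendix~B]{qdp}.
A problem is specified by the following elements.
\begin{itemize}
\item A horizon $T$, a finite action set $\AAA$, and a finite set $\ZZZ$ of \emph{counters}.
\item A \emph{size function} $x:\ZZZ\to\{0,\ldots,n\}$, which gives the number of customers in service.
\item \emph{Routing pmfs} $\rho^{(t)}(z'|z,d,a)$ for $0\le t<T$ and $0\le d\le x(z)$, supported on counters with $x(z')\ge x(z)-d$.
\item Rewards $r^{(t)}(z,d,a)\in[-1,1]$.
\item A service time $S\in(0,\infty]$ with survival function $\Gb(y)=\PP(S>y)$.
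\item An initial counter $Z^{(0)}$, whose customers start service at time $0$.
\end{itemize}
Service times are independent copies of $S$.
A customer who starts at time $s$ has \emph{age} $t-s$ at time $t\ge s$ and is still in service if $S>t-s$.
At time $t$ the controller chooses an action $A^{(t)}$.
Let $D^{(t)}$ be the number of completions in $(t,t+1]$.
The next counter $Z^{(t+1)}$ is drawn from $\rho^{(t)}(\cdot|Z^{(t)},D^{(t)},A^{(t)})$, and $x(Z^{(t+1)})-x(Z^{(t)})+D^{(t)}$ customers start service at time $t+1$.

A policy is \emph{admissible} if it uses only current and past counters and ages, past actions, and independent randomization.
It is \emph{count-based} if it uses only current and past counters, past completion counts and actions, and independent randomization.
The latter class contains the policies of \cite{qdp}, which use only $t$ and $Z^{(t)}$.
The objective is
\[
J(\pi)=\E_\pi\sum_{t=0}^{T-1}r^{(t)}(Z^{(t)},D^{(t)},A^{(t)}).
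\]
Rewards that depend on $Z^{(t+1)}$, such as terminal rewards, are included by averaging over the routing pmf.
Given sets $\BBB^{(t)}\subseteq\ZZZ$ and levels $\alpha^{(t)}\in[0,1]$, a policy is \emph{feasible} if
\begin{equation}\label{eq:chance}
\PP_\pi(Z^{(t)}\in\BBB^{(t)})\le\alpha^{(t)},\qquad t=1,\ldots,T.
\end{equation}
Our benchmark is
\[
J^*=\sup\{J(\pi):\pi\text{ is count-based and feasible}\}.
\]

\subsection{Analytic Service Distributions}

Let $M\ge1$.
We call $S$ \emph{$M$-analytic} if $\Gb$ extends from $(0,\infty)$ to a holomorphic function on the sector $\{y\ne0:|\arg y|<1/M\}$ and satisfies $|\Gb|\le2$ there.

\begin{proposition}\label{prop:examples}
The following distributions are $M$-analytic.
\begin{center}
\begin{tabular}{l|l}
Distribution & $M$\\\hline
exponential; Lomax with any shape & $1$\\
Weibull or log-logistic with shape $k$ & $\max(1,k)$\\
gamma with shape $k$ & $\max(1,\sqrt k)$\\
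lognormal, with $\log S$ of standard deviation $s$ & $\max(1,1/s)$
\end{tabular}
\end{center}
The class of $M$-analytic distributions is closed under finite mixtures and under multiplication by an independent positive random variable.
\end{proposition}

In particular, $M$ does not depend on the length of a period.
Any empirical distribution becomes $\max(1,1/s)$-analytic after Gaussian smoothing with bandwidth $s$ on the logarithmic scale.
Distributions with bounded support are not analytic, and these include the uniform distributions in the experiments of \cite{qdp}.

\subsection{The Compression Theorem}\label{sec:compress}

In this subsection we assume that $\Gb\ge\eta$ on $(0,\infty)$ for some $\eta\in(0,1)$.
The algorithm arranges this by a small perturbation.
Put $\lambda=\log(6T/\eta)$ and $\omega=1/(16000\lambda)$.

\paragraph{Bands.}
Split $\{1,\ldots,T\}$ from left to right into maximal intervals $[y_-,y_+]$ of integers such that
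\begin{equation}\label{eq:intervals}
y_+\le\Big(1+\frac1{4M}\Big)y_-,\qquad \Gb(y_+)\ge\tfrac12\Gb(y_-).
\end{equation}
Write each age in such an interval as
\begin{equation}\label{eq:angle}
y=y_-+(y_+-y_-)\sin^2(\vartheta/2),\qquad\vartheta\in[0,\pi],
\end{equation}
with $\vartheta=0$ if $y_-=y_+$.
Two ages belong to the same \emph{band} if they lie in the same interval and have the same value of $\lfloor\vartheta/\omega\rfloor$.
The \emph{position} $w(y)\in[0,1)$ is the fractional part of $\vartheta/\omega$.
Age $0$ forms its own band and has position $0$.

\paragraph{Signatures.}
Fix an integer $K\ge1$.
The vector $\phi(y)$ has one entry for each band $I$ and each $k=0,\ldots,K$, namely
\[
\phi(y)_{I,k}=1(y\in I)\,\lfloor2^Kw(y)^k\rfloor,
\]
where $0^0=1$.
An \emph{age vector} $h$ lists the number $h(y)$ of customers of each age $y\in\{0,\ldots,T\}$.
Its size is $|h|=\sum_yh(y)$, and its \emph{signature} is
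\[
\Phi(h)=\sum_yh(y)\phi(y).
\]
The entries with $k=0$ determine the number of customers in each band, so we may write $|\sigma|=|h|$ when $\sigma=\Phi(h)$.
Let $P_h$ be the joint law of the numbers of these customers who complete service in each of the next $T$ periods.

\begin{theorem}[Compression Theorem]\label{thm:compress}
Suppose that $S$ is $M$-analytic and $\Gb\ge\eta$.
There are at most $CM\lambda^2$ bands.
If $\Phi(h)=\Phi(\tilde h)$, then
\[
\|P_h-P_{\tilde h}\|\le2|h|\,2^{-K}.
\]
\end{theorem}

\subsection{Connection to QPLEX}

QPLEX treats the remaining service durations as i.i.d.\ given the counter.
In the proof of Theorem~\ref{thm:compress}, such an i.i.d.\ law is the leading term of an exact expansion within each band.
The higher terms decay geometrically, at a rate that does not depend on the number of customers, and the signature determines their sum up to a small error.
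Thus the signature supplies corrections of all orders to the i.i.d.\ approximation.
It is also retained as part of the state, so histories with different signatures are never averaged together.

\section{Signature Policies}\label{sec:alg}

\subsection{Preliminaries}

Let $\Sigma[y,y']$ be the set of signatures of age vectors of size at most $n$ that are supported on $\{y,\ldots,y'\}$.
It equals $\{0\}$ if $y>y'$.
These sets can be listed without listing age vectors, since
\begin{equation}\label{eq:enum}
\Sigma[y,y']=\{\sigma+j\phi(y):\sigma\in\Sigma[y+1,y'],\ 0\le j\le n-|\sigma|\},\qquad y\le y'.
\end{equation}

We resolve the completions of period $t$ one age at a time, in stages $y=0,\ldots,t$.
Before stage $y$ we keep two signatures.
The first, $\sigma\in\Sigma[y,t]$, describes the customers not yet examined.
The second, $\sigma'\in\Sigma[1,y]$, describes the examined customers who remain in service, with their ages at time $t+1$.
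The adversary announces how many customers have age $y$, subject only to consistency with $\sigma$.

\subsection{Robust Signature Algorithm}\label{sec:robust}

We first consider problems without chance constraints.

\paragraph{Algorithm steps.}
Given $\epsilon\in(0,1)$, proceed as follows.
\begin{enumerate}
\item Set $\eta=\epsilon/(8nT^2)$ and $K=\lceil\log_2(4nT^3/\epsilon)\rceil$.
Replace $\Gb$ by $(1-\eta)\Gb+\eta$, and put $q_y=\Gb(y+1)/\Gb(y)$.
\item Construct the bands, and list the sets $\Sigma[y,y']$ by \eqref{eq:enum}.
\item Set $U^{(T)}=0$.
For $t=T-1,\ldots,0$, all $z$ and $a$, and all signatures as above with $|\sigma|+|\sigma'|\le x(z)$, compute the following.
First, with $d=x(z)-|\sigma'|$,
\begin{multline}\label{eq:last}
W^{(t)}_{t+1}(z,a,0,\sigma')=r^{(t)}(z,d,a)\\
+\sum_{z'}\rho^{(t)}(z'|z,d,a)\,U^{(t+1)}\big(z',\sigma'+(x(z')-|\sigma'|)\phi(0)\big).
\end{multline}
Next, for $y=t,\ldots,0$,
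\begin{equation}\label{eq:stage}
W^{(t)}_y(z,a,\sigma,\sigma')=\min_j\ \E\,W^{(t)}_{y+1}\big(z,a,\ \sigma-j\phi(y),\ \sigma'+\bin(j,q_y)\phi(y+1)\big),
\end{equation}
where $j$ ranges over the nonnegative integers with $\sigma-j\phi(y)\in\Sigma[y+1,t]$.
Finally, for $|\sigma|=x(z)$,
\begin{equation}\label{eq:max}
U^{(t)}(z,\sigma)=\max_aW^{(t)}_0(z,a,\sigma,0).
\end{equation}
\item Return the policy that, at time $t$ with counter $z$ and age vector $h$, chooses a maximizer in \eqref{eq:max} for $\sigma=\Phi(h)$.
\end{enumerate}

\subsection{Incorporating Chance Constraints}\label{sec:hedge}

Define the random variables $f_0=0$ and $f_t=1(Z^{(t)}\in\BBB^{(t)})-\alpha^{(t)}$ for $1\le t\le T$.
Put $\Gamma=3T/\epsilon$, $\beta=\epsilon/(2\Gamma)$, and $N=\lceil2\log(T+1)/\beta^2\rceil$.
Let $p_1$ be uniform on $\{0,\ldots,T\}$, and repeat the following for $k=1,\ldots,N$.
\begin{enumerate}
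\item Apply the robust signature algorithm to the objective
\[
L(\pi,p_k)=J(\pi)-\Gamma\sum_tp_k(t)\,\E_\pi f_t.
\]
Here the rewards are divided by $1+\Gamma$ and the accuracy is $\epsilon/(2+2\Gamma)$.
Call the resulting policy $\pi_k$.
\item Simulate one trajectory of the original system under $\pi_k$, and record the values $f_{k,t}$ of the $f_t$.
Let $p_{k+1}(t)$ be proportional to $p_k(t)e^{\beta f_{k,t}}$.
\end{enumerate}
The \emph{mixed signature policy} carries out this procedure before time $0$, draws $k$ uniformly from $\{1,\ldots,N\}$, and then follows $\pi_k$.
The simulations are part of its internal randomization.

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:main}
Suppose that $S$ is $M$-analytic.
For $\epsilon\in(0,1)$, put
\[
\mathcal T(\epsilon)=|\AAA|\,|\ZZZ|^2\exp\big(CM\log^4(4nT/\epsilon)\big).
\]
\begin{enumerate}
\item[(a)] Without chance constraints, the robust signature algorithm uses at most $\mathcal T(\epsilon)$ operations and returns a deterministic admissible policy $\pi$ with $J(\pi)\ge J^*-\epsilon$.
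\item[(b)] If some count-based policy is feasible, then the mixed signature policy $\pi$ can be executed in $\mathcal T(\epsilon)$ operations and satisfies
\[
J(\pi)\ge J^*-\epsilon,\qquad\PP_\pi(Z^{(t)}\in\BBB^{(t)})\le\alpha^{(t)}+\epsilon\quad(1\le t\le T).
\]
\item[(c)] Suppose that we are given a count-based policy $\pi_0$ that satisfies every constraint in \eqref{eq:chance} with slack $s\in(0,1]$.
Then a feasible admissible policy with $J(\pi)\ge J^*-\epsilon$ can be executed in $\mathcal T(s\epsilon)$ operations, apart from the cost of executing $\pi_0$.
\end{enumerate}
\end{theorem}

All rewards and probabilities in this theorem refer to the original system.
The accuracy enters the exponent only through $\log(1/\epsilon)$, so inverse-polynomial errors and service levels are within reach in quasi-polynomial time.

\section{A Dynamic Pricing Example}\label{sec:pricing}

\subsection{Problem Description}

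The example of \cite[Section~4]{qdp} has $n$ servers and $b$ waiting places, and we start it empty.
The actions are nonnegative prices.
Price $a$ in period $t$ attracts a Poisson number $Y$ of customers with mean $\lambda^{(t)}_a$.
Those who find room, after the completions of that period, pay $a$ and enter at time $t+1$.
Each waiting customer costs $c_W\ge0$ per period, and each customer present at time $T$ costs $c_T\ge0$.
The service-level constraints are $\PP(Z^{(t)}>\hat z)\le\alpha$, where $Z^{(t)}$ is the number in the system, $\hat z\ge0$, and $\alpha\in(0,1]$.

\subsection{Representation and Guarantee}

Take $\ZZZ=\{0,\ldots,n+b\}$ and $x(z)=\min(z,n)$, and let $\rho^{(t)}(\cdot|z,d,a)$ be the law of $\min(z-d+Y,n+b)$.
The rewards are bounded in absolute value by $R=1+(n+b)(\max\AAA+c_W+c_T)$.
If some price attracts nobody, then always quoting it satisfies the constraints with slack $\alpha$.
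Dividing the rewards by $R$ and applying Theorem~\ref{thm:main}(c) gives the following.

\begin{corollary}\label{cor:pricing}
Suppose that $S$ is $M$-analytic and that some price attracts no customers.
For every $\epsilon\in(0,1)$ there is an admissible pricing policy that satisfies all service-level constraints and has expected profit at least $J^*-\epsilon$.
It can be constructed and executed in
\[
|\AAA|\exp\Big(CM\log^4\frac{4nTR(b+1)}{\alpha\epsilon}\Big)
\]
operations, whatever the rates $\lambda^{(t)}_a$.
\end{corollary}

\section{Lower Bounds}\label{sec:limits}

\subsection{Deterministic Service Times}

\begin{theorem}\label{thm:det}
Consider the pricing example with a deterministic service time and no chance constraints.
Suppose that the data and a target $v\ge1$ are integers written in unary.
It is NP-hard to distinguish instances in which a price schedule fixed in advance has expected profit at least $v$ from instances in which every admissible policy has expected profit at most $(1-1/n)v$.
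\end{theorem}

The value of a given policy can be estimated by simulation.
Hence an extension of Corollary~\ref{cor:pricing} to all service distributions would give randomized quasi-polynomial algorithms for all of NP.
This applies to any surrogate model and any optimization method.

\subsection{Polynomial Time}

The randomized exponential time hypothesis asserts that bounded-error algorithms for 3-SAT need time $2^{\Omega(p)}$ on formulas with $p$ variables.

\begin{theorem}\label{thm:eth}
Under this hypothesis, no algorithm can construct and execute an admissible policy with $J(\pi)\ge J^*-1/4$ for every problem of Section~\ref{sec:def} in time
\[
\exp\Big(o\big((\log n/\log\log n)^2\big)\Big).
\]
This holds even without chance constraints and with $\Gb(y)=1/(1+y)$, $|\AAA|=2$, $|\ZZZ|=2(n+1)$, and $T\le n$.
\end{theorem}

\subsection{Age-Dependent Benchmarks}

\begin{theorem}\label{thm:ages}
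Consider the problems of Section~\ref{sec:def} without chance constraints and with $\Gb(y)=L/(L+y)$.
It is NP-hard to approximate the supremum of $J(\pi)$ over all admissible policies to within $\epsilon$, even when $n$, $T$, $L$, and $1/\epsilon$ are written in unary.
\end{theorem}

The service times in Theorems~\ref{thm:eth} and~\ref{thm:ages} are $1$-analytic.
Both theorems use general routing pmfs and rewards, and we do not prove them for the pricing example.
We also leave open the correct power of the logarithm in Theorem~\ref{thm:main}, and the complexity for service distributions that are uniform on a wide interval.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}

Mixing survival functions preserves holomorphy and the bound $2$.
So does the operation $\Gb(y)\mapsto\E\,\Gb(y/V)$ for a positive random variable $V$.
We may therefore take unit scale parameters.

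Let $\psi=\arg y$ with $|\psi|<1/M$.
The functions $e^{-y}$ and $(1+y)^{-k}$ have modulus at most $1$ because $\operatorname{Re}y>0$.
The same holds for $e^{-y^k}$ and $1/(1+y^k)$ when $M\ge k$, because then $\operatorname{Re}y^k>0$.
In the remaining two cases, integrate the density along the ray from $y$ to infinity.
For the gamma distribution this gives $|\Gb(y)|\le(\cos\psi)^{-k}\le2$.
For the lognormal distribution it gives $|\Gb(y)|\le e^{\psi^2/(2s^2)}\le2$.

\subsection{Proof of Theorem~\ref{thm:compress}}

We identify a vector $u\in\mathbb C^L$ with the linear form $\sum_\ell u(\ell)X_\ell$, and we give polynomials the $\ell^1$ norm of their coefficients.
This norm is submultiplicative.
A product of pmfs is the generating polynomial of the histogram of independent draws from them.

\begin{lemma}\label{lem:match}
Let $\theta=1/250$.
Let $F$ be a holomorphic map from $\{|w|<2\}$ to $\mathbb C^L$ such that $\|F(w)-F(0)\|\le\theta$ throughout, and such that $F(w)$ is a pmf for $w\in[0,1]$.
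Suppose that $w_1,\ldots,w_m,w'_1,\ldots,w'_m\in[0,1]$ satisfy
\[
\Big|\sum_iw_i^k-\sum_i(w'_i)^k\Big|\le m2^{-K},\qquad k=1,\ldots,K.
\]
Then $\big\|\prod_iF(w_i)-\prod_iF(w'_i)\big\|\le2m2^{-K}$.
\end{lemma}

\begin{proof}
Put $\kappa=2m2^{-K}$.
We may assume $m\ge1$ and $\kappa\le2$, since the claim is trivial otherwise.
Let $H$ be a holomorphic map from the disc to a finite-dimensional normed space, with $\|H\|\le c$.
By Cauchy's estimate, its $k$-th Taylor coefficient has norm at most $c2^{-k}$.
Treating $k\le K$ and $k>K$ separately gives
\begin{equation}\label{eq:linear}
\Big\|\sum_iH(w_i)-\sum_iH(w'_i)\Big\|\le cm2^{-K}+cm2^{-K}=c\kappa.
\end{equation}

\emph{Step 1: Centering.}
Let $\nu$ be the average of the $2m$ pmfs $F(w_i)$ and $F(w'_i)$.
Put $u_i=F(w_i)-\nu$, $u'_i=F(w'_i)-\nu$, and $\bar u=\sum_iu_i$.
These vectors vanish outside the support of $\nu$.
For such vectors write $|u|_\nu^2=\sum_\ell u(\ell)^2/\nu(\ell)$, where the sum is over that support.

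Let $o_\ell$ be the oscillation of the $\ell$-th coordinate of $F$ on $[0,1]$.
The Taylor coefficients of $F-F(0)$ show that $\sum_\ell o_\ell\le\sum_{k\ge1}\theta2^{-k}=\theta$.
A random variable with mean $\mu$ and values in $[c_1,c_2]\subset[0,\infty)$ has variance at most $(c_2-\mu)(\mu-c_1)\le(c_2-c_1)\mu$.
Applying this to the $2m$ values of each coordinate gives $\sum_i|u_i|_\nu^2\le2m\theta$.

Next, $\bar u=\frac12\sum_i(F(w_i)-F(w'_i))$.
Hence $|\bar u(\ell)|\le m\nu(\ell)$, and \eqref{eq:linear} gives $\|\bar u\|\le\theta\kappa/2\le\theta$.
It follows that $|\bar u|_\nu^2\le m\theta$, so
\begin{equation}\label{eq:chi}
|\bar u|_\nu^2+\sum_i|u_i|_\nu^2\le3m\theta.
\end{equation}

\emph{Step 2: Decay of the corrections.}
Let $e_q$ be the $q$-th elementary symmetric polynomial in the linear forms $u_1,\ldots,u_m$.
We claim that
\begin{equation}\label{eq:decay}
\|e_q\nu^{p-q}\|\le2^{m-p-q},\qquad0\le q\le p\le m.
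\end{equation}
This is clear for $q=0$, so let $q\ge1$.
Substitute $X_\ell=\zeta_\ell/\sqrt{\nu(\ell)}$ on the support of $\nu$, where the $\zeta_\ell$ are independent standard complex Gaussians.
For a homogeneous polynomial $f=\sum_\gamma f_\gamma X^\gamma$ of degree $p$ in these variables, we have $\E|f|^2=\sum_\gamma|f_\gamma|^2\gamma!/\nu^\gamma$.
Since $\sum_\gamma\nu^\gamma/\gamma!=1/p!$, the Cauchy--Schwarz inequality gives $\|f\|^2\le\E|f|^2/p!$.

The form $\nu$ becomes a standard complex Gaussian.
It is independent of $(u_1,\ldots,u_m)$, because its covariance with $u_i$ is $\sum_\ell u_i(\ell)=0$.
Therefore
\begin{equation}\label{eq:fock}
\|e_q\nu^{p-q}\|^2\le\frac{(p-q)!}{p!}\,\E|e_q|^2.
\end{equation}
Consider the random variable $V=|\bar u|^2+\sum_i|u_i|^2$, where the forms are evaluated at the Gaussian point.
The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ yields
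\[
\Big|\prod_i(1+su_i)\Big|\le\exp\big(|s|\sqrt V+|s|^2V/2\big).
\]
Cauchy's estimate on the circle $|s|=\sqrt{q/V}$ then gives $|e_q|^2\le(e^3V/q)^q$, which also holds if $V=0$.
Each summand of $V$ is exponentially distributed, and by \eqref{eq:chi} their means add up to at most $3m\theta$.
Minkowski's inequality gives $\E V^q\le q!\,(3m\theta)^q$.
Since $3e^3\theta\le1/4$ and $\binom pq\ge(p/q)^q$, inequality \eqref{eq:fock} becomes
\[
\|e_q\nu^{p-q}\|^2\le\binom pq^{-1}\Big(\frac m{4q}\Big)^q\le4^{-q}\Big(\frac mp\Big)^p\le4^{-q}e^{m-p}.
\]
This proves \eqref{eq:decay}.

\emph{Step 3: Comparison.}
Let $\delta_j=\sum_i(u'_i)^j-\sum_iu_i^j$.
We have $\|F(w)-\nu\|\le2\theta$ on the disc, so \eqref{eq:linear} with $H=(F-\nu)^j$ gives $\|\delta_j\|\le(2\theta)^j\kappa$.
As formal power series in $s$,
\[
\prod_i(1+su'_i)=\prod_i(1+su_i)\,\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}j\delta_js^j\Big).
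\]
Write the exponential as $1+\sum_{j\ge1}\Delta_js^j$.
Submultiplicativity gives
\[
\sum_{j\ge1}2^j\|\Delta_j\|\le\exp\Big(\kappa\sum_{j\ge1}(4\theta)^j\Big)-1\le e^{\kappa/60}-1\le\kappa/2.
\]
If $e'_r$ is the elementary symmetric polynomial in the $u'_i$, then $e'_r-e_r=\sum_{j=1}^r\Delta_je_{r-j}$.
Hence
\[
\prod_i(\nu+u'_i)-\prod_i(\nu+u_i)=\sum_{r=1}^m(e'_r-e_r)\nu^{m-r}=\sum_{j=1}^m\Delta_j\sum_{q=0}^{m-j}e_q\nu^{m-j-q}.
\]
By \eqref{eq:decay} with $p=m-j$, the inner sum has norm at most $2^{j+1}$.
The whole expression therefore has norm at most $\kappa$.
\end{proof}

We now prove the theorem.
By maximality in \eqref{eq:intervals}, in passing from one left endpoint to the next, either the age grows by a factor of at least $1+1/(4M)$ or $\Gb$ is at least halved.
There are thus at most $1+5M\log T+\log_2(1/\eta)$ intervals.
Each contains at most $1+\pi/\omega$ bands, which gives the bound $CM\lambda^2$.

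Define $G(y)\in\mathbb C^{T+1}$ by
\[
G_\ell(y)=\Gb(y+\ell-1)-\Gb(y+\ell)\quad(1\le\ell\le T),\qquad G_{T+1}(y)=\Gb(y+T).
\]
The sector is preserved under addition of nonnegative reals, so $G$ is holomorphic on it and $\|G\|\le6T$.
For real $y$ we have $\|G(y)\|=\Gb(y)$.
The vector $G(y)/\Gb(y)$ is the pmf of the period in which a customer of age $y$ completes service, with the last category standing for all later periods.

Fix an interval $[y_-,y_+]$, and let $y(\vartheta)$ be the right-hand side of \eqref{eq:angle} for complex $\vartheta$.
If $|\operatorname{Im}\vartheta|\le1$, then $|\sin^2(\vartheta/2)|\le(1+\cosh1)/2<4/3$.
Hence $|y(\vartheta)-y_-|\le y_-/(3M)$, and $y(\vartheta)$ lies in the sector.
The function $H(\vartheta)=G(y(\vartheta))/\Gb(y_-)$ has norm at most $6T/\eta=e^\lambda$ on this strip, and at most $1$ on the real line.
Hadamard's three-lines theorem, applied to linear functionals of $H$, shows that $\|H\|\le e$ when $|\operatorname{Im}\vartheta|\le1/\lambda$.

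Fix a band in this interval, corresponding to angles in $[\vartheta_0,\vartheta_0+\omega)$.
The Schwarz lemma on the disc of radius $1/\lambda$ around $\vartheta_0$ gives
\[
\|H(\vartheta_0+\omega w)-H(\vartheta_0)\|\le2(e+1)\lambda\omega\le\frac1{2000},\qquad|w|<2.
\]
Let $\chi(w)$ be the sum of the coordinates of $H(\vartheta_0+\omega w)$.
By \eqref{eq:intervals}, $\chi(0)=\|H(\vartheta_0)\|\ge1/2$.
Since $|\chi(w)-\chi(0)|\le1/2000$, we have $|\chi(w)|\ge1/4$.
The map $F(w)=H(\vartheta_0+\omega w)/\chi(w)$ is therefore holomorphic, and
\[
\|F(w)-F(0)\|\le\frac{\|H(\vartheta_0+\omega w)-H(\vartheta_0)\|+|\chi(w)-\chi(0)|}{|\chi(w)|}\le\frac1{250}.
\]
For real $w$, it is the pmf of the completion period at age $y(\vartheta_0+\omega w)\in[y_-,y_+]$.

If $\Phi(h)=\Phi(\tilde h)$, then both vectors have the same number $m$ of customers in this band.
The power sums of their positions up to order $K$ differ by at most $m2^{-K}$.
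By Lemma~\ref{lem:match}, the laws of their completion histograms differ by at most $2m2^{-K}$.
The laws coincide for the band $\{0\}$.
Different bands are independent, so summing over bands completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The perturbation.}
Step 1 of the algorithm makes each service time infinite with probability $\eta$, which preserves $M$-analyticity.
At most $nT$ customers start before time $T$.
Under any policy, the original and perturbed systems can thus be coupled to agree with probability at least $1-nT\eta$.
Their values differ by at most $2nT^2\eta=\epsilon/4$.
For part (a), it suffices to prove a loss of at most $\epsilon/2$ in the perturbed system, where we now work.

A \emph{configuration} at stage $(t,y)$ is a tuple $(z,a,h,h')$.
Here $h$ is supported on $\{y,\ldots,t\}$, $h'$ is supported on $\{1,\ldots,y\}$, and $|h|+|h'|\le x(z)$.
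Action $a$ has been chosen at counter $z$, and the customers in $h$ have not been examined.
Those in $h'$ are known to be in service at time $t+1$ with the listed ages.
The other $x(z)-|h|-|h'|$ customers are known to complete in period $t$.
Stage $y\le t$ transforms $(h,h')$ into
\begin{equation}\label{eq:true}
\big(h-h(y)\mathbf 1_y,\ h'+\bin(h(y),q_y)\mathbf 1_{y+1}\big).
\end{equation}

\paragraph{The returned policy earns at least $U^{(0)}$.}
We claim that its expected reward from period $t$ onward, given a configuration, is at least $W^{(t)}_y(z,a,\Phi(h),\Phi(h'))$.
We use backward induction over the stages.
Equations \eqref{eq:last} and \eqref{eq:max} describe the true routing and the true choice of action.
In \eqref{eq:stage}, the value $j=h(y)$ is allowed and reproduces \eqref{eq:true}, so taking the minimum can only decrease the result.
This proves the claim.

\paragraph{No count-based policy earns much more than $U^{(0)}$.}
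Let $V^{(t)}_y(z,a,h,h')$ be the supremum of the expected reward from period $t$ onward, given the configuration.
The supremum is over continuation rules that observe only the subsequent counters, actions, and completion counts $D^{(t)},D^{(t+1)},\ldots$.
The rule may be tailored to the configuration.

For a fixed rule, the customers in $h$ affect the future only through their number and their completion counts.
The expected reward is therefore the integral against $P_h$ of a function bounded by $T$, and this function depends on $h$ only through $|h|$.
Put $\delta=2nT2^{-K}$.
Theorem~\ref{thm:compress} gives
\begin{equation}\label{eq:swap}
|V^{(t)}_y(z,a,h,h')-V^{(t)}_y(z,a,\tilde h,h')|\le\delta\qquad\text{if }\Phi(h)=\Phi(\tilde h).
\end{equation}
A supremum of expectations is at most the expectation of the suprema.
Hence $V^{(t)}_y$ is at most the expectation of $V^{(t)}_{y+1}$ under \eqref{eq:true}.
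For the same reason, with $d=x(z)-|h'|$ and $V^{(T)}_0=0$,
\begin{multline}\label{eq:Vlast}
V^{(t)}_{t+1}(z,a,0,h')\le r^{(t)}(z,d,a)\\
+\sum_{z'}\rho^{(t)}(z'|z,d,a)\max_{a'}V^{(t+1)}_0\big(z',a',h'+(x(z')-|h'|)\mathbf 1_0,0\big).
\end{multline}

We show by backward induction that every configuration satisfies
\[
W^{(t)}_y(z,a,\Phi(h),\Phi(h'))\ge V^{(t)}_y(z,a,h,h')-i\delta,
\]
where $i$ is the number of minimization stages from $(t,y)$ to the end.
The step with $y=t+1$ follows from \eqref{eq:last}, \eqref{eq:max}, and \eqref{eq:Vlast}.
For $y\le t$, let $j$ attain the minimum in \eqref{eq:stage}.
There is an age vector $h''$ supported on $\{y+1,\ldots,t\}$ with $\Phi(h'')=\Phi(h)-j\phi(y)$.
The vector $\tilde h=h''+j\mathbf 1_y$ has the same signature as $h$.
The induction hypothesis, the inequality for \eqref{eq:true}, and \eqref{eq:swap} give in turn
\begin{align*}
W^{(t)}_y(z,a,\Phi(h),\Phi(h'))
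&\ge\E\,V^{(t)}_{y+1}\big(z,a,h'',h'+\bin(j,q_y)\mathbf 1_{y+1}\big)-(i-1)\delta\\
&\ge V^{(t)}_y(z,a,\tilde h,h')-(i-1)\delta\\
&\ge V^{(t)}_y(z,a,h,h')-i\delta.
\end{align*}
There are at most $T^2$ minimization stages, and $T^2\delta\le\epsilon/2$.
At the initial state, $\max_aV^{(0)}_0$ is the count-based optimum of the perturbed system.
This proves the performance bound in (a).

\paragraph{Running time.}
Put $\Lambda=\log(4nT/\epsilon)$.
Then $\lambda$ and $K$ are $O(\Lambda)$.
A signature has $O(M\Lambda^3)$ entries, each an integer between $0$ and $n2^K$.
There are thus $\exp(O(M\Lambda^4))$ signatures.
The recursions \eqref{eq:enum}--\eqref{eq:max} take $|\AAA||\ZZZ|^2$ times a polynomial in this number, $n$, and $T$.
This completes the proof of (a).

\paragraph{Part (b).}
Every feasible count-based policy satisfies $L(\pi,p_k)\ge J(\pi)$.
By (a), $L(\pi_k,p_k)\ge J^*-\epsilon/2$ for every realization of $p_k$.
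Since $f_{k,t}\in[-1,1]$, Hoeffding's lemma gives
\[
\log\sum_tp_k(t)e^{\beta f_{k,t}}\le\beta\sum_tp_k(t)f_{k,t}+\beta^2/2.
\]
The sum of the left-hand sides over $k$ telescopes to $\log\big(\frac1{T+1}\sum_t\exp(\beta\sum_kf_{k,t})\big)$.
By the choice of $N$,
\[
\max_t\frac1N\sum_kf_{k,t}\le\frac1N\sum_k\sum_tp_k(t)f_{k,t}+\beta.
\]
Let $\pi$ be the mixed signature policy, and put $v=\max_{0\le t\le T}\E_\pi f_t\ge0$.
The conditional mean of $f_{k,t}$ given the earlier simulations is $\E_{\pi_k}f_t$.
Taking expectations yields
\[
J(\pi)-\Gamma v\ge\E\,\frac1N\sum_kL(\pi_k,p_k)-\Gamma\beta\ge J^*-\epsilon.
\]
Thus $J(\pi)\ge J^*-\epsilon$.
Also $\Gamma v\le2T+\epsilon\le3T$, so $v\le\epsilon$.
The number of rounds and the reciprocal of the inner accuracy are polynomial in $T/\epsilon$, which changes only the constant $C$.

\paragraph{Part (c).}
Put $q=\epsilon/(3T)$.
Follow $\pi_0$ with probability $q$, and otherwise follow the policy of (b) with accuracy $sq$.
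Each constraint is exceeded by at most $(1-q)sq-qs\le0$.
The loss in value is at most $sq+2Tq\le\epsilon$.

\subsection{Proof of Theorem~\ref{thm:det}}

We reduce from \textsc{Exact Cover} \cite{gj}.
Given $p$ nonempty subsets of $\{1,\ldots,m\}$ whose union is the whole set, this problem asks whether some of them form a partition.
Put $N_0=1+\cdots+m$.

\paragraph{A list of batches.}
We create weighted \emph{batches} by operating on a first-in first-out list.
Each \emph{step} removes some batches from the front and then appends new batches at the back.
\begin{enumerate}
\item The first step appends, for each given set $E$, a batch named $E$ of weight $\sum_{e\in E}e$.
\item For each $E$ in turn, one step removes this batch and appends a batch named $(E,e)$ of weight $e$ for every $e\in E$.
\item We sort the list by weight in at most $(pm)^2$ passes.
In one pass, each batch is removed in its own step and replaced by a new batch with the same name and weight.
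The exception is one adjacent pair with strictly decreasing weights.
This pair is removed in a single step, and its two replacements are appended in the opposite order.
\item For each $e$ in turn, one step removes all batches $(E,e)$ and appends one batch of weight $e$.
\end{enumerate}
Let $w_1,\ldots,w_Q\le N_0$ be the weights of all batches created.
Call a selection of batches \emph{balanced} if the selected weight in the list is $N_0$ after every step.

An exact cover gives a balanced selection: take the final batches and all batches whose names contain a set of the cover.
Conversely, for a balanced selection, every step after the first conserves the selected weight.
A step of type 2 then forces all batches $(E,e)$ to be selected if $E$ is, and none otherwise.
A step of type 3 preserves which names are selected, since $0,e,e',e+e'$ are distinct when $e\ne e'$.
All final batches are selected, because their total weight is $N_0$.
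The steps of type 4 now show that each element belongs to exactly one selected set.

\paragraph{Timing.}
We seek integer start times $\tau_i\ge1$ and a length $L$ such that the times $\tau_i$ and $\tau_i+L$ are ordered exactly as the appends and removals.
The final list is regarded as removed at the end.
A real solution with $L=1$ exists: place each append just after the latest event and before the earliest pending removal.

The ordering requirements have the form $\tau_j-\tau_i>\gamma L$ with $\gamma\in\{-1,0,1\}$.
Since a real solution exists, the $\gamma$'s sum to at most $-1$ around every cycle of requirements.
With $L=Q$, the quantities $\gamma L+1$ have a nonpositive sum around every simple cycle.
Longest paths therefore give an integer solution of $\tau_j-\tau_i\ge\gamma L+1$ with $1\le\tau_i\le1+Q(Q+1)$.

Call batch $i$ \emph{active} during $[\tau_i,\tau_i+L)$.
The \emph{checkpoint} of a step is the start time of its last appended batch.
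At a checkpoint, the active batches form the list after that step.
At any other time, they form a subset of one such list.

\paragraph{The pricing instance.}
Let $c$ be the number of checkpoints, and let $v_i\ge1$ be the number at which batch $i$ is active.
Let $T$ exceed the last checkpoint by one, and put $N=100T^4Q^2N_0$.
The service time is $L$, and
\[
n=NN_0,\qquad b=2N\sum_iw_i,\qquad c_W=2,\qquad c_T=0,\qquad\AAA=\{1,\ldots,c+1\}.
\]
In period $\tau_i-1$ the arrival rate is $Nw_i$ at prices up to $v_i$.
All other rates are zero.
Let $Y_i$ be the potential number of arrivals in batch $i$, and put $\Xi=\sum_i|Y_i-Nw_i|$.
Then $\E\,\Xi\le Q\sqrt{NN_0}=N/(10T^2)$.
Let $O_t$ be the number of admitted customers whose batch is active at time $t$.

Suppose that there is no exact cover.
Under any policy, the revenue is at most the sum of $O_t$ over the checkpoints, and $Z^{(t)}\ge O_t$.
The profit is therefore at most
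\[
\sum_{\text{checkpoints }t}\big(O_t-2(O_t-n)^+\big)=cn-\sum_{\text{checkpoints }t}|O_t-n|.
\]
The batches priced at most $v_i$ do not form a balanced selection.
If $\Xi<N$, nobody is lost, so some checkpoint has $|O_t-n|\ge N-\Xi$.
The profit is thus at most $cn-N+\Xi$ in all cases, and its mean is at most $cn-0.9N$.

Suppose that there is an exact cover.
Quote $v_i$ for the batches of a balanced selection and $c+1$ otherwise.
At most $(\sum_iY_i-b)^+\le\Xi$ customers are lost.
Hence $O_t\ge n-2\Xi$ at the checkpoints, and $O_t\le n+\Xi$ at all times.
The number $q_t$ of waiting customers satisfies $q_t=(O_t+q_{t-L}-n)^+$, with $q_t=0$ for $t\le0$, so $q_t\le T\Xi$.
The profit is at least $cn-4T^2\Xi$, and its mean is at least $v=cn-0.4N$.
Since $v/n\le c\le N/2$, we have $cn-0.9N\le(1-1/n)v$.
All numbers are polynomially bounded, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:eth}}

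By the sparsification lemma \cite{ipz}, the hypothesis rules out time $2^{o(p)}$ for formulas with $p$ variables and clauses in total.
A clause holds exactly when its three literals and two new slack bits can be made to sum to $3$.
After padding, we obtain $k^2$ binary variables and at most $k^2$ equations, where $k=O(\sqrt p)$.
The two sides of each equation differ by at most $3$.
We can therefore combine $k$ equations into an equivalent single equation, using the multipliers $1,4,\ldots,4^{k-1}$.
This gives an integer system $A\xi=g$ with $k$ rows, unknown $\xi\in\{0,1\}^{k^2}$, and entries of size $2^{O(k)}$.

Assign to variable $i$ the times $I_i=\{(i-1)k+1,\ldots,ik\}$, and to row $j$ the time $t_j=k^3+j$.
Put $T=k^3+k+1$.
The matrix
\[
C_i=\big(\Gb(t_j-s)\big)_{j\le k,\,s\in I_i}=\Big(\frac1{1+t_j-s}\Big)_{j\le k,\,s\in I_i}
\]
is a Cauchy matrix.
By Cauchy's determinant formula and Cramer's rule, it is invertible, and each entry of its inverse is a product of at most $2k$ integers of modulus at most $T$, divided by a nonzero integer.
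Let $v_i=C_i^{-1}A_i$, where $A_i$ is column $i$ of $A$.
Choose an integer $B=\exp(\Theta(k\log k))$ that bounds the moduli of all entries of the $v_i$.
Put $N=128k^2BT$ and $n=2NBT$.

The system starts empty, and the counter consists of the number in service and one bit.
At time $(i-1)k$ the controller chooses $\xi_i$, which the bit stores.
At each time $s\in I_i$, exactly $NB+\xi_i\lfloor Nv_i(s)\rfloor$ customers start service.
This number lies between $0$ and $2NB$.
Nobody else starts, so $n$ is never exceeded.
At time $t_j$ the reward is $-1$ if the number in service differs from $c_j+Ng_j$ by more than $N/2$, where $c_j=NB\sum_{s=1}^{k^3}\Gb(t_j-s)$.
All other rewards are zero.

Up to a rounding error of at most $T<N/4$, the number in service at time $t_j$ is $c_j+N(A\xi)_j+E_j$.
Here $E_j$ is the sum of the centered survival indicators of the customers who started.
Under any admissible policy these terms are martingale differences when ordered by start time, so $\E E_j^2\le n$.
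By Chebyshev's inequality, all $|E_j|$ are at most $N/4$ except with probability $16kn/N^2=1/(4k)$.
Outside this exceptional event, the reward at time $t_j$ is zero exactly when $(A\xi)_j=g_j$.

Thus $J^*\ge-1/4$ if the system has a solution, and every admissible policy has value at most $-3/4$ otherwise.
A policy with $J(\pi)\ge J^*-1/4$ distinguishes the two cases after $O(k^2)$ simulations.
Building and simulating the model take time polynomial in $n$, and $\log n=\Theta(k\log k)$.
An algorithm as in the theorem would therefore decide satisfiability in time $2^{o(k^2)}$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:ages}}

We reduce from \textsc{Max Cut} on a simple graph with $p$ vertices \cite{gj}.
Vertex $i$ has two \emph{literals}, $2i-1$ and $2i$, which represent the two sides.
A \emph{cut pair} consists of literals of opposite parity that belong to adjacent vertices.
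There are at most $p^2$ cut pairs.
Give literal $u$ the start time $s_u=u+4pu^2$.
The sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.
Put
\[
L=10p^3s_{2p},\qquad t_0=s_{2p}+10p^3L,\qquad y_u=t_0-s_u,\qquad T=t_0+2,\qquad n=p.
\]

The system starts empty, and each vertex has one customer.
At time $s_{2i-1}-1$ the controller decides whether customer $i$ starts at $s_{2i-1}$ or at $s_{2i}$.
If exactly two customers are in service at time $t_0$, the controller may name a cut pair or pass.
Naming a pair earns a reward in the last period, which we now define, and there are no other rewards.

Consider a customer who would have age $y$ at time $t_0$.
Write $\xi=L+y$ and $P(\xi)=\xi(\xi+1)(\xi+2)$.
The indicators $1(S>y+k)$ have means $L/(\xi+k)$ for $k=0,1,2$.
By partial fractions, there are linear combinations $f_0,f_1,f_2$ of these indicators, with absolute rational coefficients, such that $\E f_j=L\xi^j/P(\xi)$.
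They vanish if the customer has left by time $t_0$.

Put $\xi_u=L+y_u$.
For a named pair $\{u,v\}$, expand
\[
1-(\xi_u+\xi_v-\xi-\xi')^2=\sum_{j,k\le2}\gamma_{jk}\,\xi^j(\xi')^k.
\]
The reward is $L^{-2}P(\xi_u)P(\xi_v)\sum_{j,k}\gamma_{jk}f_jf'_k$, where $f$ and $f'$ refer to the two remaining customers.
It is symmetric in these customers, so it depends only on the named pair and the last two completion counts.
The counter needs to store only the number in service, one pending choice, and the named pair.

If the remaining customers have literals $u'$ and $v'$, the conditional expected reward is
\[
\frac{P(\xi_u)P(\xi_v)}{P(\xi_{u'})P(\xi_{v'})}\cdot\frac{1-(\xi_u+\xi_v-\xi_{u'}-\xi_{v'})^2}{\Gb(y_{u'})\Gb(y_{v'})}.
\]
This equals $1/(\Gb(y_u)\Gb(y_v))$ if the named pair is the true one, and it is nonpositive otherwise.
A controller who sees the ages therefore does best to name the true pair when it is a cut pair and to pass otherwise.
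Draw a service time $S_u$ for every literal in advance.
The resulting value is
\begin{equation}\label{eq:cut}
\sum_{\text{cut pairs }\{u,v\}}\PP\big(\text{exactly $u$ and $v$ are in service at }t_0\ \big|\ S_u>y_u,\ S_v>y_v\big).
\end{equation}

Since $\Gb(y_u)\le1/(10p^3)$, choosing the literals of a maximum cut makes \eqref{eq:cut} at least the maximum cut size minus $1/10$.
For an upper bound it suffices to consider deterministic policies.
Such a policy makes one fixed choice of literals on the event that all $S_u$ exceed $s_{2p}$.
Under each conditioning in \eqref{eq:cut}, this event fails with probability at most $2ps_{2p}/L=1/(5p^2)$.
Hence \eqref{eq:cut} is at most the maximum cut size plus $1/5$.

The optimal value thus lies within $1/5$ of the maximum cut size.
The rewards are bounded by an integer $R$ that is polynomial in $p$.
Dividing them by $R$ and taking $\epsilon=1/(5R)$ completes the reduction.

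\end{document}
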